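# Optimal transition kernels with a continuum of supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measures that maximize expected utility under a bound on their divergence from a fixed measure share one support. We ask how many supports an optimal family can have when the bound is on Shannon's mutual information. The answer is a continuum, already for a geometric source and quadratic utility on the integers. For every source with a geometric tail, apart from two explicit resonances, each infinite binary sequence is spelled out by the gaps in the support of some optimal kernel. This happens at arbitrarily low information, and it makes the optimal value function non-smooth on a set of positive Hausdorff dimension. In particular, the rate-distortion function of the source $P(b)=2^{-b-1}$, with squared error and integer reproductions, is not piecewise analytic.

## 1 Introduction

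A family of optimal measures is easiest to understand when all its members have the same support. Suppose that the expected value of a utility $x$ is maximized subject to a bound $\lambda$ on the Kullback–Leibler divergence from a fixed measure $q$. The solutions are proportional to $e^{\beta x}q$, so they are mutually absolutely continuous. Belavkin [3] traced this property to strict convexity of the dual of the information functional, and used it to separate deterministic from non-deterministic transition kernels. His illustrations involve Shannon information and polynomial utilities on the real line and on the integers.

Shannon information, however, is a divergence from the product of the marginals, and the output marginal is one of the unknowns. Its dual is not strictly convex: on utilities that depend only on the output, it is the supremum. The exponential form of the solutions in [3, Section 5.4] guarantees a common support only if the output marginal is held fixed. One may therefore ask how much of the property survives. *Into how many classes of mutual absolute continuity does the optimal family split?*

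It is well known in rate-distortion theory that the support can change [4]. For Hamming loss on a countable alphabet, the outputs enter in the order of their probabilities, so the supports are nested [8]. On finite alphabets, the optimal kernel typically follows a piecewise smooth path interrupted by bifurcations [1], near which the standard algorithm slows down [2]. For squared error and real outputs, Fix [9] and Rose [12] showed that the support is usually discrete. Rose described how points split or are born, and the first such transition is analysed in [15]. These results suggest a succession of separate phases. An irregular value function can be manufactured from irregular data, such as the spectrum of a Gaussian process, but we know of no earlier example with a classical memoryless source and loss.

We show that the picture of separate phases fails in a very simple setting. Let $b\in\{0,1,2,\dots\}$ be the number of tails before the first head of a fair coin, let the output $a$ be an integer, and let $x(a,b)=-\frac12(a-b)^2$. Take a large integer $N$ and *any* sequence with $y_1=N+2$ and $y_{n+1}-y_n\in\{N,N+1\}$. Then there is a constraint $\lambda=O(1/N)$ at which the unique optimal kernel uses exactly the outputs
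$$\{1\}\cup\{y_1,y_1+1\}\cup\{y_2,y_2+1\}\cup\cdots \tag{1}$$
Moreover, $\lambda$ can be chosen so that the optimal value function is not smooth in any neighbourhood of $\lambda$.

The cause is rounding. At low information the outputs are far apart, and each determines an ideal real position for the next. When this position is almost halfway between two integers, both are used. As the weight shifts from one of them to the other, the ideal position of the following output moves by two units, and so passes two halfway points. Thus every tie produces two further ties.

Several ingredients have precedents. Equally spaced outputs occur in optimal quantizers of exponential sources [13]. Concave problems with geometric discounting can be designed to have chaotic solutions [6], and parametric convex programs can be designed to have exponentially long solution paths [11]. Our nested interval construction is the usual one of one-dimensional dynamics [10]. The main work is to extract such dynamics from the variational problem, with errors that are uniform along the whole infinite support.

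Section 2 states the problem and recalls its optimality conditions. In Section 3 we describe the solutions at low information by a recurrence (Theorem 1). Section 4 uses the recurrence to realize all supports of the form (1) for a general class of sources (Theorem 2). In Section 5 we show that the changes of support are visible in the optimal value function, and we bound the dimension of its singular set from below (Theorem 3). The last section discusses the results and their limits.

## 2 Preliminaries

### 2.1 The variational problem

Let $A=B=\{0,1,2,\dots\}$ and $x(a,b)=-\frac12(a-b)^2$. Throughout, the source $P$ is a strictly positive probability measure on $B$ with a geometric tail:
$$P(b)\sim\kappa\rho^b\quad(b\to\infty),\qquad \kappa>0,\quad\rho=e^{-\mu}\in(0,1). \tag{2}$$
For a joint probability measure $p$ on $A\times B$ with marginal $P$ on $B$, let $I(p)$ be its mutual information in nats. The optimal value function is
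$$\overline x(\lambda):=\sup\{\mathbb E_p\{x\}:I(p)\le\lambda\}. \tag{3}$$
It is concave, and $-2\overline x$ is the distortion-rate function for squared error.

For $\beta>0$ put $\gamma(r):=e^{-\beta r^2/2}$. For a measure $Q$ on $A$ define
$$Z_Q(b):=\sum_aQ(a)\gamma(a-b),\qquad \Psi(\beta,Q):=\sum_bP(b)\ln Z_Q(b),\qquad c_Q(a):=\sum_b\frac{P(b)\gamma(a-b)}{Z_Q(b)}, \tag{4}$$
and $p^Q(a,b):=Q(a)\gamma(a-b)P(b)/Z_Q(b)$. The optimality conditions below are classical [4, 5, 7]. We include the proof because its inequalities are needed later.

**Proposition 1 (Optimality conditions).** *Let $\beta>0$.*

1. *The function $\Psi(\beta,\cdot)$ attains its maximum $\Psi(\beta)$ over probability measures at a unique $Q=Q_\beta$, characterized by*
$$c_Q(a)\le1\ \text{ for all }a\in A,\quad\text{with equality if }Q(a)>0. \tag{5}$$
2. *The measure $p_\beta:=p^{Q_\beta}$ is the unique maximizer of $\beta\,\mathbb E_p\{x\}-I(p)$, and the maximum is $\Psi(\beta)$. Hence $p_\beta$ is the unique solution of (3) at $\lambda(\beta):=I(p_\beta)$.*
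3. *The functions $Q_\beta(a)$, $\upsilon(\beta):=\mathbb E_{p_\beta}\{x\}$ and $\lambda(\beta)$ are continuous in $\beta$, and $\lambda(\beta)\le\frac\beta2\mathbb E\{b^2\}$.*

*Proof.* 1. Sub-probability measures form a compact set under pointwise convergence. The terms of $\Psi(\beta,Q)$ are non-positive, so it is jointly upper semicontinuous. Also $\Psi(\beta,\delta_0)=-\frac\beta2\mathbb E\{b^2\}$ is finite. Thus a maximizer $Q$ exists, and it has mass one. Differentiation towards $\delta_a$ gives $c_Q(a)\le1$, and the identity $\sum_aQ(a)c_Q(a)=1$ gives (5).

Conversely, suppose that $c_Q\le1$ on the support of a probability measure $Q'$, and put $\xi=Z_{Q'}/Z_Q$. Then $\sum P\xi=\sum Q'c_Q\le1$, so
$$\Psi(\beta,Q)-\Psi(\beta,Q')\ge\sum P\,(\xi-1-\ln\xi)\ge\sum P\,(\sqrt\xi-1)^2. \tag{6}$$
By Poisson summation, $m_\beta:=\min_\omega\sum_{r\in\mathbb Z}\gamma(r)e^{ir\omega}$ is positive. The quadratic form of the matrix $\gamma(a-b)$ is bounded below by $m_\beta$, and therefore
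$$\|Z_q\|_2\ge m_\beta\|q\|_2\qquad\text{for all complex }q\in\ell^2(A). \tag{7}$$
Uniqueness follows from (6) and (7).

2. If $p$ has output marginal $Q$ and finite expected utility, then
$$\beta\,\mathbb E_p\{x\}-I(p)=\Psi(\beta,Q)-\mathbb E_p\{\ln(p/p^Q)\}. \tag{8}$$
By (5), $p_\beta$ has output marginal $Q_\beta$, and $P\le Z_{Q_\beta}$. Hence $p_\beta(a,b)\le Q_\beta(a)\gamma(a-b)$, so its expected utility is finite. The assertion follows from (8).

3. By part 2, $\Psi(\beta)$ is convex, hence continuous. Upper semicontinuity and uniqueness give continuity of $Q_\beta(a)$, and so of $p_\beta$ in total variation. The bound $p_\beta\{|a-b|=r\}\le2\gamma(r)$ gives continuity of $\upsilon$. Finally, $\lambda=\beta\upsilon-\Psi\le-\Psi(\beta,\delta_0)$. ∎

When $\beta$ is understood, we write $Q,Z,c,p$ for the optimal objects, $S$ for the support of $Q$, and $u:=P/Z$. The support of $p$ is $S\times B$. We have $u\le1$, and $p(b\mid a)=u(b)\gamma(a-b)$ for $a\in S$.

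Every output is a nearest integer to its posterior mean:
$$\Bigl|\sum_bb\,p(b\mid a)-a\Bigr|\le\tfrac12,\qquad a\in S. \tag{9}$$
This follows by Jensen's inequality from $1\ge c(a\pm1)=\sum_bp(b\mid a)e^{\beta(\pm(b-a)-1/2)}$. The case $a=0$ is included, because $c(-1)\le c(0)$.

### 2.2 Some facts about the discrete hyperbolic secant law

For real $t$, define a number $L(t)$, a probability measure $v_t$ on $\mathbb Z$ and its mean $z(t)$ by
$$e^{\mu L(t)}:=\sum_{b\in\mathbb Z}\frac1{2\cosh\mu(b-t)},\qquad v_t(b):=\frac{e^{-\mu L(t)}}{2\cosh\mu(b-t)},\qquad z(t):=\sum_bb\,v_t(b).$$
The functions $L(t)$ and $z(t)-t$ have period one, and $L$ is even. By symmetry, $z(t)=t$ for $t\in\frac12\mathbb Z$. Differentiation gives
$$L'(t)=\sum_bv_t(b)\tanh\mu(b-t)\in(-1,1),\qquad z'(t)=\mu\operatorname{Cov}_{v_t}\{b,\tanh\mu(b-t)\}>0. \tag{10}$$
Hence $z$ and
$$\phi_\pm(t):=t\pm L(t)$$
are increasing bi-Lipschitz maps of $\mathbb R$ that commute with integer translations. Moreover, $\phi_\pm'<2$ and $|z(t)-t|\le\frac12$.

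We shall also use the fact that $L'>0$ on $(-\frac12,0)$. By Poisson summation and the Fourier series of Jacobi's function $\operatorname{dn}$ [14, §22.6],
$$e^{\mu L(t)}=\frac\pi{2\mu}\sum_{j\in\mathbb Z}\frac{e^{2\pi ijt}}{\cosh(\pi^2j/\mu)}=\frac{\mathsf K}\mu\operatorname{dn}(2\mathsf Kt).$$
Here the nome is $e^{-\pi^2/\mu}$ and $\mathsf K$ is the quarter period. The derivative of $\operatorname{dn}$ is a negative multiple of $\operatorname{sn}\cdot\operatorname{cn}$, so it is positive on $(-\mathsf K,0)$.

## 3 General properties of optimal solutions at low information

It is convenient to replace $\beta$ by the length
$$g:=2\mu/\beta,\qquad\text{so that}\quad\gamma(r)=e^{-\mu r^2/g}.$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $g\to\infty$. They may depend on the source, and on the constants $M$ and $K$ below. They never depend on the position in $A$ or $B$, or on the index $n$.

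### 3.1 Local estimates

We normalize $Q$ and $Z$ by the tail of the source:
$$\nu(a):=\frac{Q(a)}{\kappa e^{-\mu a}},\qquad W(b):=\frac{Z(b)}{\kappa e^{-\mu b}}=\sum_a\nu(a)k(b-a),$$
where
$$k(r):=e^{\mu r(g-r)/g}=e^{\mu r}\gamma(r)=e^{\mu(g-r)}\gamma(g-r). \tag{11}$$
By (2), the product $u(b)W(b)$ lies between two positive constants independent of $g$, and it tends to one as $b\to\infty$.

**Proposition 2 (Range of interaction).** *We have $Q[s,\infty)=O(e^{\mu g/20-\mu s})$, and hence $\nu(a)=O(e^{\mu g/20})$. The outputs $a$ with $b-a\notin(-g/4,5g/4)$ contribute $O(e^{-\mu g/5})$ to $W(b)$.*

*Proof.* Let $a\in S$ and $a\ge s$. Since $p(b\mid a)\le\gamma(a-b)$, the posterior probability of $b\ge s-g/20$ is at least $\frac12$ for large $g$. Thus $Q[s,\infty)\le2P[s-g/20,\infty)$. By (11), the sum of $k(r)$ over the integers $r\notin(-g/4,5g/4)$ is $O(e^{-\mu g/4})$. ∎

For $s\ge0$, let $u_s$ equal $u$ on $\{b\in B:|b-s|\le g/2\}$ and zero elsewhere.

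**Proposition 3 (Localization).** *Suppose that $u_s(b)\le Me^{-\mu|b-s|/3}$ for all $b$, and that $T:=S\cap[s-2g/5,s+2g/5]$ is non-empty. Then every $a\in T$ satisfies $a=s+O(1)$ and*
$$\sum_b(1+|b-s|)\,\bigl|p(b\mid a)-u_s(b)\bigr|=o(1). \tag{12}$$
*For large $g$, the set $T$ consists of one integer or of two adjacent integers.*

*Proof.* Let $a\in T$. If $|b-s|>g/2$, then $|b-a|\ge|b-s|/5$, so these inputs contribute $o(1)$ to (12). Splitting the other inputs at $|b-s|=|a-s|/2$ gives
$$1=c(a)\le O\bigl(e^{-\mu|a-s|/6}\bigr)+O\bigl(\gamma(\tfrac{a-s}2)\bigr)+o(1).$$
Hence $a-s=O(\sqrt g)$. The ratio
$$\gamma(a-b)/\gamma(a-s)=\exp\bigl[\beta(a-s)(b-s)-\tfrac\beta2(b-s)^2\bigr]$$
is therefore at most $e^{\mu|b-s|/6}$, and it tends to one uniformly for bounded $b-s$. This proves (12) with $\gamma(a-s)u_s$ in place of $u_s$.

In particular, the posterior mean is $s+O(1)$. By (9), $a=s+O(1)$, so $\gamma(a-s)=1-o(1)$ and (12) follows. By (12), the posterior means of all points of $T$ agree up to $o(1)$. By (9), these points differ by at most $1+o(1)$. ∎

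### 3.2 A recurrence for the support

**Theorem 1 (Structure of the support).** *For all large $g$, the support $S$ is a union of clusters $S_0<S_1<\cdots$. Each cluster is one integer or two adjacent integers, and $\min S_{n+1}=\min S_n+g+O(1)$. Define $\sigma_n$, $a_n$ and $t_{n+1}$ by*
$$Q(S_n)=\kappa e^{-\mu\sigma_n},\qquad\sum_{a\in S_n}\frac{Q(a)}{Q(S_n)}e^{2\mu a}=e^{2\mu a_n},\qquad t_{n+1}=\frac{g+2a_n-\sigma_n+\sigma_{n+1}}2. \tag{13}$$
*These are continuous functions of $g$. We have $Q(S_0)=1-o(1)$, and $|a-\mathbb E\{b\}|\le\frac12+o(1)$ for $a\in S_0$. Uniformly in $n\ge1$ and $a\in S_n$,*
$$\phi_+(t_n)=g+2a_{n-1}-\sigma_{n-1}+o(1),\qquad\sigma_n=\phi_-(t_n)+o(1), \tag{14}$$
$$|a-z(t_n)|\le\tfrac12+o(1), \tag{15}$$
$$\sum_bp(b\mid a)\,p(S_n\mid b)=\tfrac12\bigl(1+L'(t_n)\bigr)+o(1). \tag{16}$$

*Proof.* Call a non-empty set $T$ with least element $y$ a *$K$-cluster* if
$$T=S\cap[y-g/3,y+g/3]\subseteq\{y,y+1\},\qquad|\ln\nu(T)|\le K.$$

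*The first cluster.* For $a,b\ge0$ we have $\gamma(a-b)\ge\gamma(a)\gamma(b)$. Hence $Z(b)\ge\gamma(b)Z(0)\ge\gamma(b)P(0)$, and $u(b)=O(e^{-\mu b/2})$ for $b\le g/2$. The inequality $Z(0)\ge P(0)$ also forces $S_0:=S\cap[0,2g/5]$ to be non-empty.

Proposition 3 applies with $s=0$, and Proposition 2 gives $Q(S_0)=1-o(1)$. Thus $u(b)\to P(b)$ for each $b$, and (9) and (12) give the stated position of $S_0$. Fix $K\ge\mu(2+\max|L|)$ such that $S_0$ is a $K$-cluster for all large $g$.

Now suppose that $S_n$ is a $K$-cluster. Put $y=\min S_n$ and $s=y+g$.

*The gap.* For $y\le b\le s$ we have $W(b)\ge e^{-K-2\mu}k(b-y)$. Hence
$$u(b)=O\bigl(e^{-\mu\min(b-y,\,s-b)/2}\bigr),\qquad y\le b\le s. \tag{17}$$
Let $y+g/3\le a\le s-g/20$. Using (17) for $|b-a|\le g/40$ and $u\le1$ elsewhere, we get $c(a)=o(1)$. So $S$ has no point in $(\max S_n,\,s-g/20]$.

*The next cluster.* Let $W_+$ be the contribution to $W$ of the outputs $a>s-g/20$. Let $b_0$ be the least integer not below $s+1+(K+\ln4)/\mu$. By (11), $S_n$ contributes at most $\frac14$ to $W(b_0)$. By Proposition 2, the earlier outputs contribute $o(1)$. But $W(b_0)\ge1-o(1)$, because $u(b_0)\le1$. Therefore $W_+(b_0)\ge\frac12$.

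For $a>s-g/20$ and $b_0\le b\le s+g/2$,
$$\ln\frac{k(b-a)}{k(b_0-a)}=\mu(b-b_0)\Bigl(1-\frac{b+b_0-2a}g\Bigr)\ge\frac\mu3(b-b_0).$$
So $W(b)\ge\frac12e^{\mu(b-b_0)/3}$ in this range. Together with (17) and $u\le1$, this gives $u_s(b)=O(e^{-\mu|b-s|/3})$.

By Proposition 2, the inequality $W_+(b_0)\ge\frac12$ also forces $S$ to meet $(s-g/20,\,b_0+g/4)$. Proposition 3 now shows that
$$S_{n+1}:=S\cap[s-2g/5,s+2g/5]$$
is one integer or two adjacent integers, at distance $O(1)$ from $s$.

*Its mass and position.* For bounded $b-s$, the outputs outside $S_n\cup S_{n+1}$ contribute $o(1)$ to $W(b)$. Since $W_+(b_0)\ge\frac12$, the mass $\nu(S_{n+1})$ is bounded below. By (12), $u_s$ has total mass $1+o(1)$, so $u(b)$ is bounded below at some $b=s+O(1)$. Hence $\nu(S_{n+1})$ is also bounded above.

It follows that $\tau:=g+2a_n-\sigma_n$ and $\sigma_{n+1}$ both equal $s+O(1)$. Put $t=t_{n+1}$ and $d=(\tau-\sigma_{n+1})/2$. For bounded $b-s$, the last two expressions in (11) give
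$$W(b)=(1+o(1))\bigl(e^{\mu(\tau-b)}+e^{\mu(b-\sigma_{n+1})}\bigr)=(1+o(1))\,2e^{\mu d}\cosh\mu(b-t). \tag{18}$$
The first term comes from $S_n$ and the second from $S_{n+1}$.

The tails of $u_s$ are uniformly exponentially small, so we may sum the reciprocals in (18). Total mass $1+o(1)$ then means that $d=L(t)+o(1)$. Since $\tau=t+d$ and $\sigma_{n+1}=t-d$, this is (14). Consequently (12) holds with $v_t$ in place of $u_s$, and (9) gives (15). By (18),
$$p(S_{n+1}\mid b)=\tfrac12\bigl(1+\tanh\mu(b-t)\bigr)+o(1)$$
for bounded $b-s$. With (10), this gives (16).

*Closing the induction.* We have $\ln\nu(S_{n+1})=\mu(a'-\sigma_{n+1})$ for some $a'$ in the convex hull of $S_{n+1}$. Moreover,
$$|a'-\sigma_{n+1}|\le|a'-z(t)|+|z(t)-t|+|d|\le1+\max|L|+o(1).$$
So $S_{n+1}$ is a $K$-cluster with the same $K$, once $g$ exceeds a threshold independent of $n$. All estimates are therefore uniform in $n$.

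*Continuity.* Fix a large $g$. For nearby parameters, $S_0$ is the part of the support in $[0,g/4]$. If $a_n$ is continuous, then for nearby parameters $S_{n+1}$ is the part of the support in the fixed interval $[a_n(g)+3g/4,\,a_n(g)+5g/4]$. Continuity of the quantities (13) follows by induction from Proposition 1. ∎

**Remark 1.** The number $a_n$ determines the cluster. If $a_n$ is an integer, then $S_n=\{a_n\}$. If $y<a_n<y+1$ for an integer $y$, then $S_n=\{y,y+1\}$. Thus $z(t_n)$ is the ideal position of the cluster, and $a_n$ is a continuous version of its rounding.

## 4 Supports of optimal measures

We now follow the recurrence through successive ties. Two conditions on the source ensure that the first cluster is a single point and that the first tie occurs at a non-integer value of $g$.

**Definition 1 (Non-resonant source).** Let $y_0$ be an integer nearest to $\mathbb E\{b\}$, and let
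$$\Theta:=\frac{\ln\kappa}\mu+\phi_+(\tfrac12)-2y_0=\frac1\mu\ln\Bigl(2\kappa\sum_{j\ge0}\frac{\rho^j}{1+\rho^{2j+1}}\Bigr)-2y_0.$$
The source is *non-resonant* if neither $\mathbb E\{b\}-\frac12$ nor $\Theta$ is an integer. For an integer $N$, a finite or infinite sequence $(y_1,y_2,\dots)$ is *$N$-admissible* if
$$y_1=N-\lfloor\Theta\rfloor,\qquad y_{n+1}-y_n\in\{N,N+1\}\quad(n\ge1).$$

**Theorem 2 (Realization of all sequences).** *Let the source (2) be non-resonant. For every sufficiently large integer $N$ and every infinite $N$-admissible sequence, there is $\beta$ with $N\le2\mu/\beta\le N+1$ such that*
$$\operatorname{supp}Q_\beta=\{y_0\}\cup\bigcup_{n\ge1}\{y_n,y_n+1\}. \tag{19}$$

*Proof.* Put $\theta=\Theta-\lfloor\Theta\rfloor\in(0,1)$ and $\varepsilon=\frac15\min(\theta,1-\theta)$. Recall that $z$ is increasing and bi-Lipschitz, and that it fixes the half-integers. So (15) gives, for large $g$, every $n\ge1$ and every integer $y$,
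$$t_n\le y+\tfrac12-\varepsilon\ \Rightarrow\ a_n\le y,\qquad t_n\ge y+\tfrac12+\varepsilon\ \Rightarrow\ a_n\ge y+1. \tag{20}$$
Put $w_n:=\phi_+(t_n)-\phi_+(\frac12)$. Since $\phi_+'<2$, the two hypotheses in (20) follow from $w_n\le y-2\varepsilon$ and $w_n\ge y+2\varepsilon$ respectively.

If $y<a_n<y+1$, then (15) gives $t_n=y+\frac12+o(1)$. Using (14) and $\phi_+(\frac12)+\phi_-(\frac12)=1$, we obtain in this case
$$w_n=y+o(1),\qquad w_{n+1}=y+g+2(a_n-y)-1+o(1). \tag{21}$$

For each finite admissible sequence we construct a compact interval $J(y_1,\dots,y_n)\subseteq[N,N+1]$ of values of $g$, which $a_n$ maps onto $[y_n+\varepsilon,\,y_n+1-\varepsilon]$. The intervals will be nested as the sequence is extended. We use the following elementary fact: if the range of a continuous function on an interval contains a compact interval, then some compact subinterval is mapped exactly onto it, endpoints to endpoints.

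By Theorem 1, $S_0=\{y_0\}$ for large $g$, and $\sigma_0=\mu^{-1}\ln\kappa+o(1)$. Hence $w_1=g-\Theta+o(1)$. At $g=N$ and $g=N+1$, this equals $y_1-\theta+o(1)$ and $y_1+1-\theta+o(1)$ respectively. By (20), the range of $a_1$ contains $[y_1,y_1+1]$, so $J(y_1)$ exists. On this interval $w_1=y_1+o(1)$, that is,
$$g=N+\theta+o(1). \tag{22}$$

Suppose that $J=J(y_1,\dots,y_n)$ has been constructed. By (21) and (22), the values of $w_{n+1}$ at its two endpoints are
$$y_n+N-(1-\theta)+2\varepsilon+o(1)\qquad\text{and}\qquad y_n+N+1+\theta-2\varepsilon+o(1).$$
For $N$ above a threshold independent of $n$, the first is at most $y_n+N-2\varepsilon$, and the second is at least $y_n+N+1+2\varepsilon$. Therefore
$$t_{n+1}(J)\supseteq\bigl[y_n+N+\tfrac12-\varepsilon,\ y_n+N+\tfrac32+\varepsilon\bigr]. \tag{23}$$
By (20), $a_{n+1}(J)\supseteq[y_n+N,\,y_n+N+2]$. So the required subinterval exists for both choices of $y_{n+1}$.

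For an infinite admissible sequence, the nested intervals have a common point. By Remark 1, the support at that point is (19). ∎

**Corollary 1 (Continuum of classes).** *For a non-resonant source and every $\lambda_1>0$, the solutions of (3) with $\lambda<\lambda_1$ include a continuum of measures, none of which is absolutely continuous with respect to another.*

*Proof.* At the first index where two admissible sequences differ, the clusters have the form $\{y,y+1\}$ and $\{y+1,y+2\}$. So neither support contains the other. By Proposition 1, $\lambda(\beta)=O(1/N)$. ∎

**Example 1 (Geometric sources).** Let $P(b)=(1-\rho)\rho^b$. Then
$$1<2(1-\rho)\sum_{j\ge0}\frac{\rho^j}{1+\rho^{2j+1}}<2,\qquad\text{so}\qquad0<\Theta+2y_0<\frac{\ln2}\mu.$$
The function $\Theta+2y_0$ is analytic in $\rho$. It is not constant, since it is positive and tends to zero as $\rho\to0$. The mean is a half-integer only for $\rho=\frac13,\frac35,\frac57,\dots$. Hence the resonant values of $\rho$ have no accumulation point in $(0,1)$, and the only one in $(0,\frac12]$ is $\frac13$. For $\rho=\frac12$ we have $y_0=1$ and $\lfloor\Theta\rfloor=-2$, which gives (1).

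## 5 Singularities of the optimal value function

Call $\lambda>0$ *singular* if $\overline x$ is not of class $C^\infty$ in any neighbourhood of $\lambda$. Singular values form a closed subset of $(0,\infty)$. Theorem 2 does not by itself produce them, since the outputs that enter and leave have very small mass and may do so infinitely often. We shall find parameter intervals on which the whole support is constant, and continue the solution analytically past an endpoint.

### 5.1 Analytic branches

**Proposition 4 (Continuation with fixed support).** *Let $p$ be the solution at $\beta_0$, with output marginal $Q$ and infinite output support $S$. Put*
$$H(a,a'):=\sum_bp(b\mid a)\,p(a'\mid b),\qquad a,a'\in S,$$
*and suppose that $\liminf_{a\to\infty}H(a,a)>\frac12$. Then for $\beta$ near $\beta_0$ there are probability measures $\tilde Q_\beta$ with support $S$ and with the following properties, where $\tilde Z_\beta$, $\tilde\Psi(\beta)$ and $\tilde c_\beta$ denote the quantities (4) for $(\beta,\tilde Q_\beta)$:*

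1. *$\tilde Q_{\beta_0}=Q$, $\tilde c_\beta=1$ on $S$, and $\tilde Z_\beta\ge P/2$.*
2. *$\tilde\Psi(\beta)$ and each $\tilde c_\beta(a)$, $a\in A$, are analytic in $\beta$.*

*Proof.* Define $U_\beta:\ell^\infty(S)\to\ell^\infty(B)$ and $V_\beta:\ell^\infty(B)\to\ell^\infty(S)$ by
$$U_\beta h(b)=\sum_ap(a\mid b)e^{(\beta-\beta_0)x(a,b)}h(a),\qquad V_\beta f(a)=\sum_bp(b\mid a)e^{(\beta-\beta_0)x(a,b)}f(b).$$
We have $p(b\mid a)\le\gamma(a-b)$ and $p(a\mid b)=\nu(a)k(b-a)/W(b)$. Here $W$ is bounded below because $u\le1$. The argument of Proposition 2, with a sufficiently large constant in place of $g/20$, shows that $\nu$ is bounded at any fixed $\beta_0$. So both conditional probabilities are at most a constant times $e^{-\beta_0(a-b)^2/4}$. Hence $U_\beta$ and $V_\beta$ are analytic near $\beta_0$ in operator norm.

For the measure $hQ$ at parameter $\beta$, we have $Z_{hQ}=Z\cdot U_\beta h$. The equation $c_{hQ}=1$ on $S$ reads
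$$V_\beta(1/U_\beta h)=1.$$
Its left side is analytic near the solution $(h,\beta)=(1,\beta_0)$, and its derivative in $h$ there is $-H$.

We claim that the stochastic matrix $H$ is invertible on $\ell^\infty(S)$. The absolute sum of row $a$ of $\mathrm{Id}-H$ is $2(1-H(a,a))$. After finitely many rows of $H$ are replaced by rows of the identity, it is therefore at distance less than one from the identity. So $H$ is a finite-rank perturbation of an invertible operator, and it suffices to prove that it is injective. If $Hh=0$, then
$$0=\sum_aQ(a)\overline{h(a)}\,Hh(a)=\sum_bP(b)\,|U_{\beta_0}h(b)|^2.$$
Thus $Z_{hQ}=0$, and $h=0$ by (7).

The analytic implicit function theorem gives a solution $h_\beta$, real and positive for real $\beta$ near $\beta_0$. Put $\tilde Q_\beta=h_\beta Q$. It has mass one, since $\sum\tilde Q_\beta\tilde c_\beta=1$. The remaining assertions follow from $Z\ge P$ and the formulae
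$$\tilde\Psi(\beta)=\Psi(\beta_0)+\sum_bP(b)\ln U_\beta h_\beta(b),\qquad\tilde c_\beta(a)=\sum_b\frac{u(b)e^{\beta x(a,b)}}{U_\beta h_\beta(b)}.\qquad∎$$

### 5.2 Existence of singular values

**Proposition 5 (A singular value in every interval).** *Let the source be non-resonant and $N$ sufficiently large. Every interval $J=J(y_1,\dots,y_n)$ in the proof of Theorem 2 contains a point $g_0=2\mu/\beta_0$ such that $\lambda(\beta_0)$ is singular.*

*Proof.* *An attracting fixed point.* Put $t_*=(\theta-1)/2\in(-\frac12,0)$ and
$$f(t):=\phi_+^{-1}\bigl(2t_*-\phi_-(t)\bigr).$$
The map $f$ is decreasing, satisfies $f(t+1)=f(t)-1$, and fixes $t_*$. If $g\in J$, $i\ge1$ and $S_i$ is a single point, then (14) and (22) give
$$t_{i+1}=f(t_i)+o(1)\pmod1.$$

By Section 2.2, $L(t)$ is a strictly increasing function of $\cos2\pi t$. Hence $L(t_*+r)>L(t_*-r)$ for $0<r<\frac12$. Since $\phi_+(f(t_*\pm r))=t_*\mp r+L(t_*\pm r)$, it follows that
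$$t_*-r<f(t_*+r)<t_*<f(t_*-r)<t_*+r.$$

Put $r_0=\theta/2+\varepsilon<\frac12$, and fix $\delta>0$ with $[t_*-\delta,t_*+\delta]\subset(-\frac12,0)$. Then $\delta<r_0$. Let $2\eta>0$ be the minimum of $\max(|r|,\delta)-|f(t_*+r)-t_*|$ over $|r|\le r_0$. These constants depend only on the source.

Let $d_i$ be the distance from $t_i-t_*$ to $\mathbb Z$. For large $N$, all $g\in J$ and all $i\ge1$:

- (a) If $S_i$ is a single point and $d_i\le r_0$, then $d_{i+1}\le\max(d_i,\delta)-\eta$.
- (b) If $d_i\le\delta$, then $S_i$ is a single point $a$, and $H(a,a)-\frac12$ exceeds a fixed positive constant.

Statement (b) follows from (15), (16) and $L'>0$ on $(-\frac12,0)$.

By (a) and (b), once $d_i<\delta$, the same inequality holds at all later indices, and all clusters from $S_i$ on are single points. The condition $d_i<\delta$ is open in $g$, and a continuous integer-valued function on an interval is constant. Hence:

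- (c) If $d_i<\delta$ at some $g\in J$, then all the clusters $S_i,S_{i+1},\dots$ are constant on a common neighbourhood of $g$ in $J$.

*An interval of constant support.* The clusters $S_0,\dots,S_n$ are constant on $J$. Put $j=y_n+N+1$. By (23), $t_{n+1}$ maps some interval $J'\subseteq J$ onto $[j+t_*-r_0,\,j+t_*]$. We may take its endpoints $g_1,g_2$ so that
$$t_{n+1}(g_1)=j+t_*,\qquad t_{n+1}(g_2)=j+t_*-r_0=j-\tfrac12-\varepsilon.$$
Then $a_{n+1}(g_1)=j$ by (15), and $a_{n+1}(g_2)\le j-1$ by (20).

Let $S$ now denote the support at $g_1$. Since $d_{n+1}(g_1)=0$, all its clusters after $S_n$ are single points, and by (c) the support equals $S$ near $g_1$. Let $g_0$ be the other end of the maximal subinterval of $J'$ that starts at $g_1$ and has support $S$ throughout. By continuity of each $a_i$ and Remark 1, the support at $g_0$ is also $S$. Thus $g_0$ lies strictly between $g_1$ and $g_2$.

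At $g_0$ we have $d_{n+1}\le r_0$, and all clusters after $S_n$ are single points. By (a), $d_i<\delta$ for all large $i$. By (b), Proposition 4 applies at $\beta_0=2\mu/g_0$. By (c), there is a finite set $G$ such that $\operatorname{supp}Q_\beta\subseteq S\cup G$ for all $\beta$ near $\beta_0$.

*The branch ceases to be optimal at finite order.* On the side of $\beta_0$ corresponding to $g_1$, inequality (6) and uniqueness give $Q_\beta=\tilde Q_\beta$. On the other side, there is a sequence $\beta\to\beta_0$ along which $Q_\beta\ne\tilde Q_\beta$. For these $\beta$ we cannot have $\tilde c_\beta\le1$ on $G$, again by (6).

Passing to a subsequence, we find a fixed $a\in G$ with $\tilde c_\beta(a)>1$. By analyticity, there is an integer $m$ such that $\tilde c_\beta(a)-1\ge\mathrm{const}\cdot|\beta-\beta_0|^m$ along this subsequence. Here and below, "const" denotes a positive constant.

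The function $\xi(b)=\gamma(a-b)/\tilde Z_\beta(b)\le2\gamma(a-b)/P(b)$ is bounded, uniformly near $\beta_0$. For $0\le s\le\frac12$, the measure $(1-s)\tilde Q_\beta+s\delta_a$ gives
$$\Psi(\beta)-\tilde\Psi(\beta)\ge\sum_bP(b)\ln\bigl(1+s(\xi(b)-1)\bigr)\ge s\bigl(\tilde c_\beta(a)-1\bigr)-\mathrm{const}\cdot s^2.$$
Optimizing over $s$, we obtain along the subsequence
$$\Psi(\beta)-\tilde\Psi(\beta)\ge\mathrm{const}\cdot|\beta-\beta_0|^{2m}. \tag{24}$$

*Failure of smoothness.* The kernel at $\beta_0$ depends on $b$, so $\lambda(\beta_0)>0$. Suppose that $\overline x$ is $C^\infty$ near this value. Put $\tilde\lambda=\beta\tilde\Psi'-\tilde\Psi$. On the side where $\Psi=\tilde\Psi$ we have $\tilde\lambda=\lambda$, because $\upsilon(\beta)$ is a subgradient of $\Psi$. By continuity, this also holds at $\beta_0$.

The functions
$$e_0(\beta)=\beta\,\overline x(\tilde\lambda)-\tilde\lambda-\tilde\Psi,\qquad e_1(\beta)=\beta\,\overline x'(\tilde\lambda)-1$$
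are then $C^\infty$ near $\beta_0$. They vanish on one side of it, because $\beta\overline x(\lambda)-\lambda$ attains its maximum $\Psi(\beta)$ at $\lambda(\beta)$. So they vanish to infinite order at $\beta_0$. By concavity of $\overline x$,
$$\Psi(\beta)-\tilde\Psi(\beta)\le e_0(\beta)+e_1(\beta)\bigl(\lambda(\beta)-\tilde\lambda(\beta)\bigr).$$
This contradicts (24). ∎

### 5.3 Size of the singular set

**Theorem 3 (Dimension of the singular set).** *Let the source (2) be non-resonant and $N$ sufficiently large.*

1. *For every infinite $N$-admissible sequence, the parameter $\beta$ in Theorem 2 can be chosen so that $\lambda(\beta)$ is singular.*
2. *The set of singular values $\lambda(\beta)$ with $N\le2\mu/\beta\le N+1$ has Hausdorff dimension at least*
$$\alpha:=\frac{\ln2}{2\mu(N+1)}.$$

*In particular, the singular values in every interval $(0,\lambda_1)$ form a set of positive Hausdorff dimension.*

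*Proof.* 1. The points of $J(y_1,\dots,y_n)$ at which $\lambda$ is singular form a compact set, non-empty by Proposition 5. These sets decrease with $n$, so they have a common point.

2. Choose one such point for each sequence. In the rest of the proof, constants may depend on $N$. Consider two sequences that first differ at index $n+1$, and mark the objects belonging to the second by primes. We may assume that $y:=y_{n+1}<y'_{n+1}$.

Then $Q'(y)=0$. Since $a_{n+1}\le y+1-\varepsilon$, the point $y$ carries at least a fixed fraction of $Q(S_{n+1})$. Also $\sigma_{n+1}=y+O(1)$ and $y\le y_1+n(N+1)$. Therefore
$$\|Q-Q'\|_2\ge\mathrm{const}\cdot e^{-\mu(N+1)n}.$$

By Proposition 2, $W$ is bounded above uniformly for $g\in[N,N+1]$, so $u$ is uniformly bounded below. Since $Z_Q,Z_{Q'}\le1$, the right side of (6) is at least $\frac14(\inf u)\|Z_Q-Z_{Q'}\|_2^2$. Using (7), then (8), and then optimality of $p_{\beta'}$, we get
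$$\mathrm{const}\cdot\|Q-Q'\|_2^2\le\Psi(\beta)-\Psi(\beta,Q')\le\beta(\upsilon-\upsilon')-(\lambda-\lambda')\le\Bigl(\frac\beta{\beta'}-1\Bigr)(\lambda-\lambda').$$
Hence $|\lambda-\lambda'|\ge\mathrm{const}\cdot e^{-2\mu(N+1)n}$.

The map
$$\lambda\mapsto\sum_{i\ge1}(y_{i+1}-y_i-N)\,2^{-i}$$
is thus well defined on the chosen singular values. Its values at $\lambda$ and $\lambda'$ differ by at most $2^{1-n}$, so it is Hölder continuous with exponent $\alpha$. Its image is $[0,1]$, and therefore its domain has Hausdorff dimension at least $\alpha$. ∎

**Remark 2.** The rate-distortion function $R(D)$ is the inverse of $-2\overline x$. It has the non-zero supporting slope $-\beta/2$ at $D=-2\upsilon(\beta)$. If it were smooth near this point, then $\overline x$ would be smooth near $\lambda(\beta)$. So $R(D)$ also has uncountably many singular points, and it is not piecewise analytic even if countably many break points are allowed. For the fair coin of Example 1, the exponent in Theorem 3 is $\alpha=1/(2N+2)$.

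## 6 Discussion

With a fixed reference measure, an exponential family lies in a single class of mutual absolute continuity. With Shannon information, the optimal family of a geometric source meets a continuum of classes, which is as many as a countable alphabet allows. The problem is convex, its solution is unique, and that solution moves continuously in total variation. Yet a single real constraint can encode an arbitrary binary sequence in the set of outputs used.

The kernels in Theorem 2 are all non-deterministic, since every input reaches every output in the support. Non-determinism, which was derived in [3] from mutual absolute continuity, thus persists in a family where that property fails as widely as it can.

Theorem 3 bears on computation. A method that follows the solution from one bifurcation to the next, such as that of [1] for finite alphabets, has no exact counterpart here, because the singular values cannot be listed. Numerical approximation of the value is not obstructed, since the $n$-th cluster has mass exponentially small in $n$.

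Several questions remain open. We have not computed the threshold for $N$, and we do not claim that the dimension bound is sharp. We have not determined the order of the first derivative of $\overline x$ that fails. The argument does not cover resonant sources: when $\Theta$ is an integer, a tie leads to only one further tie with a positive margin, and finer terms in (14) would be needed. Finally, the proof uses rounding of the outputs, and it does not decide whether the value function has similar singularities when all real outputs are allowed.

## References

1. S. Agmon. Root tracking for rate-distortion: approximating a solution curve with higher implicit multivariate derivatives. *IEEE Trans. Inf. Theory* 70 (2024), 1540–1587.
2. S. Agmon, E. Benger, O. Ordentlich, N. Tishby. Critical slowing down near topological transitions in rate-distortion problems. *Proc. IEEE Int. Symp. Inf. Theory* (2021), 2625–2630.
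3. R. V. Belavkin. Optimal measures and Markov transition kernels. *J. Global Optim.* 55 (2013), 387–416. arXiv:1012.0366.
4. T. Berger. *Rate Distortion Theory: A Mathematical Basis for Data Compression.* Prentice-Hall, 1971.
5. R. E. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory* 18 (1972), 460–473.
6. M. Boldrin, L. Montrucchio. On the indeterminacy of capital accumulation paths. *J. Econom. Theory* 40 (1986), 26–39.
7. I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.* 9 (1974), 57–71.
8. V. Erokhin. ε-entropy of a discrete random variable. *Theory Probab. Appl.* 3 (1958), 97–100.
9. S. L. Fix. Rate distortion functions for squared error distortion measures. *Proc. 16th Allerton Conf.* (1978), 704–711.
10. T.-Y. Li, J. A. Yorke. Period three implies chaos. *Amer. Math. Monthly* 82 (1975), 985–992.
11. J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. *Proc. 29th Int. Conf. Machine Learning* (2012).
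12. K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory* 40 (1994), 1939–1952.
13. G. J. Sullivan. Efficient scalar quantization of exponential and Laplacian random variables. *IEEE Trans. Inf. Theory* 42 (1996), 1365–1374.
14. E. T. Whittaker, G. N. Watson. *A Course of Modern Analysis*, 4th ed. Cambridge University Press, 1927.
15. J. Zou, T. Shan, L. Fan, J. Gao, J. Wang. The first phase transition in rate-distortion theory with Bregman losses: support bifurcation near zero rate. arXiv:2612.40972.
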